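\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\eps}{\epsilon}

\title{Using Rankings to Analyze Predicted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that proportional weights learned from a random sample are near optimal for online capacitated matching. This is the main theorem of Lavastida, Moseley, Ravi and Xu (2021). A proportional allocation is an average of allocations by rankings, so one Chernoff bound, applied to rankings, controls all weight vectors at once. The proof uses no discretization of the weights and no minimum cut theorem.

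The original statement needs a correction: we show that it is false when $\eps$ is very small relative to the other parameters. Under its hypotheses we obtain the stated competitive ratio $1-\eps$ whenever the sampling parameter is at most $n\eps$, where $n$ is the number of advertisers. For all remaining parameters we prove a weaker ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm can beat worst-case bounds if it is given a good prediction, and it is important to know when such a prediction can be learned from data. For the delivery of impression ads, Lavastida, Moseley, Ravi and Xu~\cite{LMRX} predict one weight per advertiser and learn these weights from the first arrivals. This paper gives a simpler analysis of their approach.

\medskip
\noindent\textbf{Capacitated Online Matching:}
We are given a set $A$ of $n$ advertisers with integer capacities $C_a$. A set $I$ of $m$ impressions arrives in uniformly random order, with $m$ known in advance. Impression $i$ reveals only its neighborhood $N_i\subseteq A$, and at most one unit must then be divided among these neighbors. Advertiser $a$ keeps the first $C_a$ units that it receives, and any excess is lost. We write $\alg$ for the total amount kept and $\opt$ for the offline optimum. A run is \emph{$c$-competitive} if $\alg\ge c\,\opt$. To exclude trivial cases, we assume $n\ge2$ and $\opt\ge1$.

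\medskip
\noindent\textbf{Learning Proportional Weights:}
Given weights $\alpha\in(0,\infty)^A$, set
\[
x_{ia}(\alpha)=\frac{\alpha_a}{\sum_{a'\in N_i}\alpha_{a'}}\quad\text{for }a\in N_i,
\qquad x_{ia}(\alpha)=0\quad\text{otherwise.}
\]
The value of this allocation is $R(\alpha)=\sum_a\min\{\sum_{i\in I}x_{ia}(\alpha),C_a\}$. The algorithm of~\cite{LMRX}, Algorithm~\ref{alg:once} below, fits weights to the first $\sigma m$ impressions and uses them on the rest. It is analyzed under the hypotheses
\begin{equation}\label{eq:H}
m\ \ge\ K\,\frac{n^2}{\sigma\eps^2}\ln\frac n\delta
\qquad\text{and}\qquad \opt\ \ge\ \eps m,
\end{equation}
where $\eps,\delta,\sigma\in(0,1)$ and $K$ is a large constant. Theorem~1.1 of~\cite{LMRX} states that some algorithm is then $(1-\eps)$-competitive with probability $1-\delta$, and Theorem~4.1 there states this for Algorithm~\ref{alg:once}. The argument given for both concludes with $R(\alpha)\ge(1-O(\eps))\opt$.

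\medskip
\noindent\textbf{Results:}
We prove the following under the same hypotheses. Algorithm~\ref{alg:double} is the variant that refits the weights whenever the number of arrivals doubles.

\begin{theorem}\label{thm:main}
Let $\eps,\delta,\sigma\in(0,1)$ and assume \eqref{eq:H} with $K=50000$. Put
\[
\eps_1=\max\bigl\{\eps,\sqrt{\eps/n}\bigr\},\qquad
\eps_2=\max\bigl\{\eps,\sqrt{\sigma\eps/n}\bigr\},
\]
and run the algorithms with accuracy $\rho=\eps/2$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The weights of Algorithm~\ref{alg:once} satisfy $R(\alpha)\ge(1-\eps_1)\opt$.
\item[(b)] If $\sigma\le1/2$, Algorithm~\ref{alg:once} is $(1-\sigma)(1-\eps_1)$-competitive.
\item[(c)] Algorithm~\ref{alg:double} is $(1-\eps_2)$-competitive.
\end{enumerate}
If \eqref{eq:H} holds with $K=50000/\eps$, then both $\eps_1$ and $\eps_2$ may be replaced by $\eps$.
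\end{theorem}

We compare this with the original statements.
\begin{itemize}
\item Part (c) is Theorem~1.1 of~\cite{LMRX} whenever $\sigma\le n\eps$. This contains the whole range $\sigma\le\eps$ in which their algorithm could be $(1-\eps)$-competitive: it leaves its sample unmatched, so its ratio is at most $1-\sigma$ when $\opt=m$.
\item Part (a) is their guarantee on the learned weights whenever $\eps\ge1/n$. The introduction of~\cite{LMRX} treats $\eps$ as a constant. If $K$ may accordingly depend on $\eps$, we obtain both this guarantee and their Theorem~1.1 for all $n$, $\sigma$ and $\delta$.
\item We do not prove the statements for all parameters with an absolute constant $K$, because they are then false. Theorem~\ref{thm:lower} shows that for $n=3$ a relative loss of order $\sqrt\eps$ is unavoidable in (a), even when $\sigma=\eps$. When $\sigma=1/2$ it is unavoidable for every online algorithm.\footnote{Appendix~B of~\cite{LMRX} applies a tail bound with exponent $\min\{\tau^2/(8s\mu),\tau/2\}$ and keeps only the second term, although the first can be much smaller.}
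\end{itemize}

The argument in~\cite{LMRX} uses four lemmas, the minimum cut theorem, and separate concentration arguments over a grid of weights and over cuts. We replace all of these by Lemma~\ref{lem:sample}, whose only outside ingredient is the Chernoff bound.

\section{Related Work}\label{sec:related}

\noindent\textbf{Proportional Weights:}
Agrawal, Zadimoghaddam and Mirrokni~\cite{AZM} showed how to compute near optimal weights offline, and Hathcock and Ravi~\cite{HR} characterized when weights can give a perfect matching. Learning such weights from independently drawn past instances is studied in~\cite{LMRX2,CP}. The closest work to ours is~\cite{LMRX}, from which we keep Algorithm~\ref{alg:once} and the plan of comparing the sample with the whole instance.

\medskip
\noindent\textbf{Random Order Model:}
Devanur and Hayes~\cite{DH} learn dual prices from an initial sample. Relearning at doubling times is due to Agrawal, Wang and Ye~\cite{AWY}, and Algorithm~\ref{alg:double} borrows their schedule. Near optimal algorithms for general packing programs appear in~\cite{AWY,MR,KRTV,GM}, and Faw, Singla and Wang~\cite{FSW} transfer such guarantees to adversarial orders with samples. These packing results assume that every capacity is large, which is not assumed here. Our lower bound is in the spirit of Kleinberg's square root bound for the multiple-choice secretary problem~\cite{Kle}.

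\medskip
\noindent\textbf{Rankings and Uniform Convergence:}
The representation of proportional choice by a random ranking is classical. It is known as the Plackett--Luce model, or the Gumbel-max trick~\cite{Yel}. We also use two standard ideas from learning theory: uniform estimates pass from a class of functions to its convex hull~\cite{BM}, and deviations can be measured relative to the mean plus an offset~\cite{Hau}. Our contribution is to apply these ideas to the matching problem.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{LMRX}, a set $S\subseteq I$ is evaluated against its share of the capacities:
\[
R(\alpha,S)=\sum_{a\in A}\min\Bigl\{\sum_{i\in S}x_{ia}(\alpha),\ \frac{|S|}{m}C_a\Bigr\}.
\]
In particular $R(\alpha,I)=R(\alpha)\le\opt$. Both algorithms call the following deterministic offline routine.

\begin{theorem}[\cite{AZM}]\label{thm:AZM}
For every instance and every $\rho\in(0,1)$, there are weights $\alpha$ with $R(\alpha)\ge(1-\rho)\opt$. They can be found in time polynomial in $1/\rho$ and the size of the instance.
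\end{theorem}

Thus $\sup_\beta R(\beta)=\opt$. We call $\alpha$ \emph{$\rho$-accurate for $S$} if $R(\alpha,S)\ge(1-\rho)R(\beta,S)$ for all weights $\beta$. To compute such weights, apply Theorem~\ref{thm:AZM} to $S$ with the scaled capacities. (These become integers if we multiply them by $m$ and take $m$ copies of each impression.) Our analysis does not depend on how the weights are found.

\section{Learning the Weights under Random Orders}\label{sec:random}

We begin with the algorithm of~\cite{LMRX}, taking $\sigma m$ to be an integer.

\begin{algorithm}[ht]
\caption{Learning the Weights Once}\label{alg:once}
\begin{algorithmic}
\State Observe the set $S$ of the first $\sigma m$ impressions, leaving them unmatched.
\State Compute weights $\alpha$ that are $\rho$-accurate for $S$.
\State Allocate every later impression $i$ according to $x_{ia}(\alpha)$.
\end{algorithmic}
\end{algorithm}

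A \emph{uniform sample} is a subset of $I$ chosen uniformly among those of a fixed size. The impressions arriving in any fixed set of positions form a uniform sample. The next theorem says that weights fitted to one uniform sample work on another. Let
\[
D(\delta)=\ln\bigl(2^{n+2}\,n!/\delta\bigr).
\]

\begin{theorem}\label{thm:transfer}
Let $S$ and $U$ be uniform samples, possibly dependent, each of size at least $\sigma m>0$. Put $\eta=\sqrt{3D(\delta)/(\sigma\,\opt)}$. With probability at least $1-\delta$, every $\alpha$ that is $\rho$-accurate for $S$ satisfies
\[
R(\alpha,U)\ \ge\ (1-\rho-6\eta)\,\frac{|U|}{m}\,\opt .
\]
\end{theorem}

The proof rests on one observation. The load that any weights place on a set of advertisers is an average of the sizes of certain sets of impressions, and there are at most $2^nn!$ such sets in all. A sample that estimates these sizes therefore estimates the value of every weight vector.

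The choices $U=I$ and $U=I\setminus S$ give parts (a) and (b) of Theorem~\ref{thm:main}. Part (c) comes from applying Theorem~\ref{thm:transfer} to each phase of the following algorithm.

\begin{algorithm}[ht]
\caption{Relearning the Weights at Doubling Times}\label{alg:double}
\begin{algorithmic}
\State Leave the first impression unmatched.
\For{$t=1,2,4,\dots$ with $t<m$}
\State Compute weights $\alpha$ that are $\rho$-accurate for the first $t$ impressions.
\State Allocate arrivals $t+1,\dots,\min\{2t,m\}$ according to $x_{ia}(\alpha)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:double}
On every instance, with probability at least $1-\delta$, Algorithm~\ref{alg:double} obtains
\[
\alg\ \ge\ (1-\rho)\opt-64\sqrt{D(\delta)\,\opt}.
\]
\end{theorem}

Appendix~\ref{app:proofs} contains the full proofs of these two theorems and of Theorem~\ref{thm:main}.

\section{Limits of Learning on Similar Instances}\label{sec:lower}

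This section shows that the square root terms in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:lower}
Let $n=3$ and $\delta=e^{-26}$. For every $K\ge1$ there is a $c>0$ such that the following hold for arbitrarily small values of $\eps$.
\begin{enumerate}
\item[(i)] Let $\sigma=1/2$. For every online algorithm there is an instance satisfying \eqref{eq:H} on which $\alg<(1-c\sqrt\eps)\opt$ with probability greater than $\delta$.
\item[(ii)] Let $\sigma=\eps$. For every rule that chooses $\alpha$ from the first $\sigma m$ arrivals there is an instance satisfying \eqref{eq:H} on which $R(\alpha)<(1-c\sqrt\eps)\opt$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

The reason is that \eqref{eq:H} allows a sample with only $O(1/\eps)$ useful impressions. Such a sample cannot reliably distinguish two instances whose supplies differ by a factor $1+O(\sqrt\eps)$. The proof is in Appendix~\ref{app:lower}, and Theorem~\ref{thm:main} does not depend on it.

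\section{Conclusions}

Proportional weights are learnable because they are averages of rankings. By Theorems~\ref{thm:transfer} and~\ref{thm:double}, weights learned once are $(1-\eps)$-approximate when $\sigma\,\opt=\Omega\bigl((n\log n+\log\frac1\delta)/\eps^2\bigr)$, and relearning removes the factor $\sigma$. Theorem~\ref{thm:lower} shows that the power of $\eps$ is the right one in both cases. We have not tried to optimize the constants or the dependence on $n$.

\appendix

\section{Concentration Inequalities}

\begin{theorem}[Chernoff bound; {\cite[Theorems 2.1 and 2.10]{JLR}}]\label{thm:chernoff}
Let $X\subseteq I$ be fixed, let $S$ be a uniform sample of size $\sigma m$, and put $\mu=\sigma|X|$. For every $t>0$,
\[
\Pr\Bigl[\bigl||X\cap S|-\mu\bigr|\ge t\Bigr]\ \le\ 2\exp\Bigl(-\frac{t^2}{2\mu+t}\Bigr).
\]
\end{theorem}

\section{Proofs for the Random Order Model}\label{app:proofs}

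For nonempty $S\subseteq I$, write $V(\alpha,S)=\frac{m}{|S|}R(\alpha,S)$. This is the estimate of $R(\alpha)$ given by $S$.

\begin{lemma}\label{lem:sample}
Let $S$ be a uniform sample of size $\sigma m>0$ and let $0<\eta\le1$. With probability at least $1-2^{n+1}n!\,e^{-\eta^2\sigma\opt/3}$,
\[
|V(\alpha,S)-R(\alpha)|\ \le\ 2\eta\,\opt\qquad\text{for all }\alpha\in(0,\infty)^A.
\]
\end{lemma}

\begin{proof}
For a ranking $\pi$ of $A$ and a set $B\subseteq A$, let $X_{\pi,B}$ be the set of impressions whose first neighbor under $\pi$ lies in $B$. Apply Theorem~\ref{thm:chernoff} to this set with $t=\eta(\mu+\sigma\opt)$. Since $2\mu+t\le3(\mu+\sigma\opt)$, the failure probability is at most $2e^{-\eta^2\sigma\opt/3}$. So with the stated probability, all $2^nn!$ pairs $(\pi,B)$ satisfy
\begin{equation}\label{eq:good}
\Bigl|\tfrac1\sigma|X_{\pi,B}\cap S|-|X_{\pi,B}|\Bigr|\ \le\ \eta\bigl(|X_{\pi,B}|+\opt\bigr).
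\end{equation}

Fix such an $S$ and any weights $\alpha$. Give each advertiser $a$ an independent exponential clock of rate $\alpha_a$, and let $\pi$ be the order in which the clocks ring. The first neighbor of $i$ is $a$ with probability exactly $x_{ia}(\alpha)$. Hence $\sum_{a\in B}\sum_{i\in S}x_{ia}(\alpha)=\E_\pi|X_{\pi,B}\cap S|$, and likewise for $I$. A sum of minima is the minimum over all ways to choose one term from each, so
\begin{align*}
R(\alpha)&=\min_{B\subseteq A}F_B,
&&\text{where}\quad F_B=\E_\pi|X_{\pi,B}|+\sum_{a\notin B}C_a,\\
V(\alpha,S)&=\min_{B\subseteq A}\widehat F_B,
&&\text{where}\quad \widehat F_B=\tfrac1\sigma\,\E_\pi|X_{\pi,B}\cap S|+\sum_{a\notin B}C_a.
\end{align*}
Averaging \eqref{eq:good} over $\pi$ and using $\E_\pi|X_{\pi,B}|\le F_B$ gives
\[
(1-\eta)F_B-\eta\,\opt\ \le\ \widehat F_B\ \le\ (1+\eta)F_B+\eta\,\opt .
\]
Now take the minimum over $B$ throughout and use $R(\alpha)\le\opt$.
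\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume $\eta\le1$, since otherwise the claimed bound is negative. By the choice of $\eta$, the conclusion of Lemma~\ref{lem:sample} fails for each of $S$ and $U$ with probability at most $\delta/2$. Suppose it holds for both, and let $\alpha$ be $\rho$-accurate for $S$. For all weights $\beta$,
\begin{align*}
V(\alpha,U)&\ \ge\ V(\alpha,S)-4\eta\,\opt\\
&\ \ge\ (1-\rho)V(\beta,S)-4\eta\,\opt
\ \ge\ (1-\rho)R(\beta)-6\eta\,\opt .
\end{align*}
The theorem follows because $\sup_\beta R(\beta)=\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Let $D=D(\delta)$ and $J=\lceil\log_2m\rceil$, and number the phases $j=1,\dots,J$ from last to first. Phase $j$ fits weights $\alpha^j$ to the set $S_j$ of the first $2^{J-j}$ arrivals and uses them on a set $U_j$. Put $\sigma_j=|U_j|/m$. Then $0<|U_j|\le|S_j|\le2^{1-j}m$ and $\sum_j\sigma_j=1-1/m$. The shares $\sigma_jC_a$ sum to at most $C_a$, so $\alg\ge\sum_jR(\alpha^j,U_j)$.

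Apply Theorem~\ref{thm:transfer} to $S_j$ and $U_j$ with parameters $\sigma_j$ and $2^{-j}\delta$. Since $D\ge3\ln2$, we have $D(2^{-j}\delta)=D+j\ln2\le(1+j/6)^2D$. Summing over the phases, with probability at least $1-\delta$,
\[
\alg\ \ge\ (1-\rho)\opt-\frac{\opt}{m}-6\sqrt{3D\,\opt}\,\sum_{j\ge1}2^{(1-j)/2}\Bigl(1+\frac j6\Bigr).
\]
The series equals $(2+\sqrt2)+(2+\sqrt2)^2/6<6$. Finally, $\opt/m\le1\le\sqrt{D\,\opt}$ and $1+36\sqrt3<64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\ge2$ we have $2^{n+2}n!\le n^{3n}$, so $D(\delta)\le3n\ln(n/\delta)$. By \eqref{eq:H}, $\sigma\,\opt\ge Kn^2\ln(n/\delta)/\eps$. Therefore
\begin{equation}\label{eq:final}
64\sqrt{\frac{D(\delta)}{\sigma\,\opt}}\ \le\ 64\sqrt{\frac{3\eps}{Kn}}\ \le\ \frac12\sqrt{\frac\eps n}.
\end{equation}
In Theorem~\ref{thm:transfer} this gives $\rho+6\eta\le\eps_1$, and $U=I$ proves (a). If $\sigma\le1/2$ we may take $U=I\setminus S$, and then $\alg\ge R(\alpha,U)$ proves (b). By \eqref{eq:final}, the relative loss in Theorem~\ref{thm:double} is at most $\frac\eps2+\frac12\sqrt{\sigma\eps/n}\le\eps_2$, which proves (c). If $K=50000/\eps$, the middle term of \eqref{eq:final} is at most $\eps/2$, so the same steps give $\eps$ in place of $\eps_1$ and $\eps_2$.
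\end{proof}

\section{The Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Fix an integer $L\ge9K\ln(3/\delta)$. Let $k\ge16$ be any multiple of $2L$ and put $\eps=L/k^2$, so that $1/\eps$ is an even integer. Let $r=1/\sigma$, which is $2$ in case (i) and $1/\eps$ in case (ii). Put $m=(2rk^2+2rk+1)/\eps$, a multiple of $r$.

\medskip
\noindent\textbf{The instances.}
Advertisers $1$ and $2$ have capacity $rk^2+rk$, and advertiser $3$ has capacity $1$. For $b\in\{1,2\}$, instance $I_b$ has $rk^2+rk$ impressions adjacent only to $b$, another $rk^2$ adjacent only to $3-b$, and $rk$ \emph{flexible} impressions adjacent to both $1$ and $2$. The remaining impressions are adjacent only to $3$. In both instances
\[
\opt=2rk^2+2rk+1=\eps m<3rk^2
\qquad\text{and}\qquad \sigma\eps^2m\ge2k^2\eps=2L,
\]
so \eqref{eq:H} holds. An allocation on $I_b$ that gives $f$ flexible units to advertiser $3-b$ has value at most
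\begin{equation}\label{eq:loss}
(rk^2+rk)+(rk^2+f)+1=\opt-(rk-f).
\end{equation}

\noindent\textbf{The sample does not reveal $b$.}
Let $P_b$ denote probability under $I_b$. Among the first $m/r$ arrivals, let $u$, $v$ and $w$ count those with neighborhoods $\{1\}$, $\{2\}$ and $\{1,2\}$. Let $\mathcal E$ be the event that
\[
|u-k^2|\le4k,\qquad |v-k^2|\le4k,\qquad w\ge k/2 .
\]
The means of $u$ and $v$ lie in $\{k^2,k^2+k\}$, the mean of $w$ is $k$, and the variance of a hypergeometric variable is at most its mean. By Chebyshev's inequality,
\[
P_1(\mathcal E)\ \ge\ 1-2\cdot\frac{k^2+k}{9k^2}-\frac4k\ \ge\ \frac12 .
\]
Consider a sequence $\omega\in\mathcal E$ of $m/r$ neighborhoods with $P_1(\omega)>0$. Writing $(y)_j=y(y-1)\cdots(y-j+1)$, we have
\[
\frac{P_1(\omega)}{P_2(\omega)}=\frac{(rk^2+rk)_u\,(rk^2)_v}{(rk^2)_u\,(rk^2+rk)_v}.
\]
This is at most $1$ if $u\le v$. Otherwise, since $u\le k^2+4k\le\frac23rk^2$, it equals
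\[
\prod_{j=v}^{u-1}\Bigl(1+\frac{rk}{rk^2-j}\Bigr)\ \le\ \Bigl(1+\frac3k\Bigr)^{8k}\ \le\ e^{24}.
\]
Hence every $g\in\{1,2\}$ chosen from the first $m/r$ arrivals, possibly at random, satisfies
\[
P_1(\mathcal E,\,g=1)+P_2(\mathcal E,\,g=2)\ \ge\ e^{-24}P_1(\mathcal E)\ >\ 2\delta .
\]
So $P_b(\mathcal E,\,g=b)>\delta$ for some $b$.

\medskip
\noindent\textbf{The loss.}
In case (i), let $g$ be whichever of advertisers $1$ and $2$ receives more flexible units during the first $m/2$ arrivals, breaking ties arbitrarily. On $I_b$, if $\mathcal E$ holds and $g=b$, then \eqref{eq:loss} gives $\opt-\alg\ge w/2\ge k/4>\opt/(24k)$.

In case (ii), let $g$ be whichever of the two has the larger weight, again breaking ties arbitrarily. On $I_b$, if $g=b$, then \eqref{eq:loss} gives $\opt-R(\alpha)\ge rk/2>\opt/(6k)$.

Since $1/k=\sqrt{\eps/L}$, both claims hold with $c=1/(24\sqrt L)$.
\end{proof}

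\end{document}
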